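# Approximating Optimal Alignments of Temporal Knowledge Bases: A Data Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** TKB Alignment asks for a cheapest edit of a sequence of ABoxes after which a temporal knowledge base (TKB) is consistent and entails a given temporal conjunctive query. We classify the approximability of this problem for every fixed $\mathcal{ALC}$ TBox, with arbitrary rigid concept and role names, and every fixed query that admits an alignment. Removal costs are part of the input, and insertions have unit cost. Either linear programming yields, in polynomial time, an alignment within an additive constant of the optimum, or it is NP-hard to come within some factor $1+\varepsilon$. Which case holds depends only on the TBox and is decidable. Unless P = NP, a polynomial-time approximation scheme exists exactly when the first case holds and query entailment is tractable. Without rigid names, this condition is decidable too. The results rest on a dichotomy for the minimum-cost repair of TKBs with rigid roles.

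## 1 Introduction

In ontology-based situation recognition, a TBox describes a domain, a temporal conjunctive query (TCQ) describes a situation of interest, and observations arrive as a sequence of ABoxes [2]. Faulty observations can hide a situation that did occur. Fernández Gil, Patrizi, Perelli and Turhan [16] therefore introduced *TKB Alignment*, an ontological counterpart of trace alignment [13], which asks for a cheapest edit of the observations that makes the query entailed. They solve it for $\mathcal{ALC}$ in triply exponential time. They leave open the case of rigid names, whose meaning does not change over time.

In applications, the TBox and the query are written once while the observations keep growing. The question is then for which TBoxes and queries good alignments can be computed in time polynomial in the data. We answer this question for all $\mathcal{ALC}$ TBoxes, including those with rigid roles.

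We associate a linear program of polynomial size with each input. A TBox is *LP-exact* if the value of this program always equals the least cost of restoring consistency, and we show that this property is decidable. Fix a query that admits an alignment. If the TBox is LP-exact, alignments can be computed in polynomial time up to an additive constant. Otherwise there is an $\varepsilon>0$ such that approximation within the factor $1+\varepsilon$ is NP-hard. Assuming P ≠ NP, we also characterize when a polynomial-time approximation scheme (PTAS) exists, and we show that the additive constant cannot be dropped. The algorithms cover unit costs. The hardness half of the dichotomy uses removal costs given in the input.

Classifications for individual ontologies are known for query answering [7]. Inconsistent temporal data is studied in [10] and weighted knowledge bases in [6], in both cases for whole logics. The closest work is by Bodirsky, Semanišinová and Lutz [9], who classify the resilience of incidence-acyclic queries and of regular path queries by translating it into a valued constraint satisfaction problem (VCSP) over a finite domain. For a single ABox, the same idea and the theorem of Thapper and Živný [21] show that minimum-cost repair is tractable or NP-hard. We do not claim that case as new.

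With rigid roles this translation no longer gives a fixed finite domain. A rigid role assertion is paid for once, but it constrains every time point. For example, if $r$ is rigid, repairs under $\{A\sqsubseteq\forall r.A,\ A\sqcap B\sqsubseteq\bot\}$ encode directed multicut, with one pair of terminals per ABox. The natural VCSP has a domain exponential in the number of time points, and there is a different one for every length. Our main technical step shows that, outside the hard cases, a rigid role assertion depends only on *which* states its two individuals take, and not on *when* they take them.

All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Temporal Knowledge Bases

We use $\mathcal{ALC}$ TBoxes, ABoxes and conjunctive queries (CQs) as in [16]. An ABox is a finite set of assertions $A(a)$ and $r(a,b)$, where $A$ is a concept name and $r$ a role name. A TCQ is an LTL formula whose propositions are Boolean CQs, which may mention individuals.

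Throughout, $\mathcal T$ is a fixed satisfiable TBox. Some concept and role names are declared *rigid*, and the others are *flexible*. As $\mathcal T$ is fixed, we call a sequence $\Lambda=\mathcal A_0\cdots\mathcal A_{n-1}$ of ABoxes, $n\ge1$, a *TKB*. A *model* of $\Lambda$ is an infinite sequence of models of $\mathcal T$ over one domain that agree on individual names and rigid names, and whose $i$-th member satisfies $\mathcal A_i$ for $i<n$. A TKB is *consistent* if it has a model, and it *entails* $\varphi$ if all its models satisfy $\varphi$. Appending ABoxes preserves entailment.

A role assertion with a rigid role is a *rigid edge*. All other assertions are *local*. Names that do not occur in $\mathcal T$ can be interpreted as full relations, so we ignore their assertions when only consistency matters.

### 2.2 Types and Labellings

The *type* of an element in a model of $\mathcal T$ is the set of subconcepts of $\mathcal T$ that it satisfies. We write $\tau\to_r\tau'$ if, for every subconcept $\exists r.C$, $C\in\tau'$ implies $\exists r.C\in\tau$.

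**Definition 1 (Profile).** A nonempty set $S$ of types is a *profile* if there are models of $\mathcal T$ over one domain, agreeing on rigid names, and one element whose types in these models are the members of $S$.

Nonempty subsets of profiles are profiles. Profiles can be computed by satisfiability tests, using one copy of $\mathcal T$ per type with the flexible names renamed apart [3]. Let $V_n$ be the set of sequences of $n$ types whose entries form a profile.

**Definition 2 (Labelling).** A *labelling* of a TKB of length $n$ gives each individual $a$ a sequence $(h_0(a),\dots,h_{n-1}(a))\in V_n$. It satisfies

- $A(a)\in\mathcal A_i$ if $A\in h_i(a)$;
- $r(a,b)\in\mathcal A_i$, with $r$ flexible, if $h_i(a)\to_r h_i(b)$;
- a rigid edge $s(a,b)$ if $h_j(a)\to_s h_j(b)$ for all $j$.

A *folding* of $\Lambda$ into $\Lambda'$ consists of a map on individuals and a map on time points. It must send each local assertion to an assertion of $\Lambda'$ at the image time, and each rigid edge to an edge occurring anywhere in $\Lambda'$.

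**Lemma 1.** *A TKB is consistent iff some labelling satisfies all its assertions. Hence a TKB that folds into a consistent TKB is consistent, and so is the pointwise union of consistent TKBs with disjoint individuals.*

### 2.3 Valued Constraints

A *language* $\Theta$ is a finite set of rational-valued cost functions on a finite set $D$. An instance is a nonnegatively weighted sum of these functions applied to variables, to be minimized. A function is *expressed* if it arises from an instance by minimizing over some of the variables.

An $m$-ary *fractional polymorphism* is a probability distribution on operations $f:D^m\to D$ such that
$$\mathbb E\,[c(f(\bar x^1,\dots,\bar x^m))]\le\tfrac1m\textstyle\sum_i c(\bar x^i)$$
for all $c\in\Theta$ and all tuples $\bar x^i$, with $f$ applied coordinatewise. It is *symmetric* or *idempotent* if all operations in its support are.

A language is a *core* if the supports of its unary fractional polymorphisms contain only permutations. Every language has a core, obtained by restricting $D$, with the same optimum on every instance [21]. We write $\Theta_c$ for $\Theta$ closed under fixing arguments to constants.

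**Theorem 1 ([18, 21]).** *Let $\Theta$ be a language with core $\Theta'$.*

1. *If $\Theta$ has a binary symmetric fractional polymorphism, then it has symmetric ones of all arities.*
2. *One of the following holds.*
   - *(a) $\Theta'$ has an idempotent binary symmetric fractional polymorphism, and $\Theta$ has a binary symmetric one.*
   - *(b) For some $d\ne d'$, $\Theta'_c$ expresses a unary $p$ and a binary $q$ with $\operatorname{argmin}p=\{d,d'\}$ and $q(d,d')=q(d',d)<q(d,d)=q(d',d')$.*
3. *A map $D\to D$ is in the support of a unary fractional polymorphism iff it sends optimal solutions of every instance to optimal solutions.*

## 3 The TKB Alignment Problem

We fix $\mathcal T$ and a TCQ $\varphi$. An input is a TKB $\Lambda$ with a positive integer weight, in binary, on each occurrence of an assertion.

**Definition 3 (TKB Alignment).** A modification of $\Lambda$ may

- remove an occurrence of an assertion, at the cost of its weight;
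- insert an assertion, at cost 1;
- add or delete an empty ABox at any position, at cost 1.

It is an *alignment* if its result is consistent and entails $\varphi$. The least cost of an alignment is $\mathrm{opt}(\Lambda)$.

These are the modifications of [16], where operations may have any positive cost. We fix the cost of insertions and let the weight of an assertion vary over time. We call $\varphi$ *alignable* if some consistent TKB entails it. In that case every input has an alignment, and otherwise none has.

**Definition 4 (TKB Repair).** A *repair* of $\Lambda$ removes occurrences of assertions so that the result is consistent. The least cost of a repair is $\mathrm{rep}(\Lambda)$.

Section 4 defines a linear program with value $\mathrm{lp}(\Lambda)\le\mathrm{rep}(\Lambda)$. We call $\mathcal T$ *LP-exact* if equality holds for all inputs. Our main result is the following.

**Theorem 2.** *It is decidable whether an $\mathcal{ALC}$ TBox $\mathcal T$ with rigid concept and role names is LP-exact. Let $\varphi$ be alignable.*

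1. *If $\mathcal T$ is LP-exact, there are a constant $c$ and a polynomial-time algorithm that returns an alignment of cost at most $\mathrm{opt}(\Lambda)+c$.*
2. *Otherwise there is an $\varepsilon>0$ such that, for every constant $c$, it is NP-hard to find an alignment of cost at most $(1+\varepsilon)\,\mathrm{opt}(\Lambda)+c$.*

### 3.1 Solving TKB Alignment

To align a TKB, one can prepend a TKB that entails $\varphi$ and then restore consistency. With rigid names, the prefix may conflict with the data at the individuals of $\varphi$, and a bad choice may be arbitrarily expensive. However, finitely many prefixes suffice for all inputs.

**Lemma 2.** *If $\varphi$ is alignable, there are consistent TKBs $\Lambda^1,\dots,\Lambda^m$ entailing $\varphi$ with the following property. For every consistent $\Lambda'$ entailing $\varphi$, some concatenation $\Lambda^j\Lambda'$ is consistent, once the individuals of $\Lambda^j$ that do not occur in $\varphi$ are renamed to fresh ones.*

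**Algorithm 1** (TKB Alignment for LP-exact $\mathcal T$).

1. For each $j$, give every assertion of $\Lambda^j$ a weight above the total weight of $\Lambda$, and compute an optimal repair of $\Lambda^j\Lambda$.
2. Choose the $j$ whose repair is cheapest.
3. Return the modification that prepends $\Lambda^j$ and carries out this repair.

An additive error is harmless when the optimum is large. When the optimum is small, it can be found by search, provided that candidate solutions can be checked.

**Theorem 3.** *Let $\varphi$ be alignable and assume P ≠ NP. TKB Alignment has a PTAS iff $\mathcal T$ is LP-exact and it is decidable in polynomial time whether a given TKB entails $\varphi$.*

In the setting of [16], the second condition can be settled as well.

**Theorem 4.** *Suppose that no name is rigid. From $\mathcal T$ and an alignable $\varphi$, one can compute a case below that holds.*

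1. *$\mathcal T$ is LP-exact and TKB Alignment has a PTAS.*
2. *$\mathcal T$ is LP-exact, but deciding $\mathrm{opt}(\Lambda)=0$ is coNP-hard.*
3. *$\mathcal T$ is not LP-exact, and Theorem 2(2) holds already for inputs with one ABox.*

Even in the first case, the error term is needed.

**Proposition 1.** *There are $\mathcal T$ and $\varphi$ in Case 1 of Theorem 4 for which computing $\mathrm{opt}$ is NP-hard, already for one ABox and unit weights.*

## 4 The TKB Repair Problem

By Lemma 1, $\mathrm{rep}(\Lambda)$ is the least weight of assertions violated by a labelling. So repairing TKBs of length $n$ is the VCSP of a language $\Theta_n$ on $V_n$. This language has one $\{0,1\}$-valued function for each name in $\mathcal T$ and each time point.

We call TKB Repair *gap-hard* if, for some $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{rep}(\Lambda)\le\theta$ from $\mathrm{rep}(\Lambda)\ge(1+\varepsilon)\theta$, given $\Lambda$ and $\theta\geq1$.

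**Theorem 5.** *If $\mathcal T$ is LP-exact, optimal repairs can be computed in polynomial time. Otherwise TKB Repair is gap-hard. It is decidable whether $\mathcal T$ is LP-exact.*

### 4.1 Solving TKB Repair

We avoid the exponential domain $V_n$ by letting rigid edges see only profiles. Two profiles $S,S'$ satisfy a rigid role $s$

- *weakly*, if each type in $S$ has a $\to_s$-successor in $S'$ and each type in $S'$ has a $\to_s$-predecessor in $S$;
- *strongly*, if $\tau\to_s\tau'$ for all $\tau\in S$ and $\tau'\in S'$.

A *pointed profile* is a pair $(S,\tau)$ with $\tau\in S$. Pointed profiles satisfy concept names and flexible roles as their types do.

**Definition 5 (System).** A *system* has *object variables* and *state variables*, and each state variable is attached to one object variable. It has weighted constraints $A(y)$ and $r(y,y')$ on state variables, with $r$ flexible, and $s(u,u')$ on object variables, with $s$ rigid.

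A *summary* gives each object variable a profile $S$, and each state variable attached to it a pointed profile $(S,\tau)$. Its *weak* or *strong cost* is the weight of the violated constraints, with rigid constraints read weakly or strongly.

The system of a TKB has an object variable for each individual $a$, with a state variable $(a,i)$ for each time point $i$. Each occurrence of an assertion gives a constraint. A labelling yields a summary of no greater weak cost, by taking the set of entries of each sequence as its profile. Conversely, a summary yields a labelling whose cost is at most the strong cost. A TKB is *weakly consistent* if it has a summary of weak cost 0.

**Definition 6 (Linear program).** The program of a system chooses

- a distribution on profiles for each object variable;
- a distribution on pointed profiles for each state variable, whose profile marginal is the distribution of its object variable;
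- a coupling of the distributions of the two arguments of each binary constraint, which is arbitrary even if the arguments coincide.

It minimizes the sum over all constraints of weight times probability of violation, with rigid constraints read weakly. Its value is denoted by $\mathrm{lp}$.

For a TKB, this program has polynomial size, and $\mathrm{lp}(\Lambda)\le\mathrm{rep}(\Lambda)$. We next give a finite criterion for equality. Let $\mathrm{v}_A$, $\mathrm{v}_r$, $\mathrm{weak}_s$ and $\mathrm{strong}_s$ be the $\{0,1\}$-valued indicators of violation.

**Definition 7 (Blend).** A *blend* is a pair of commutative binary operations, $g$ on profiles and $f$ on pointed profiles, such that the profile of $f((S,\tau),(S',\tau'))$ is $g(S,S')$. The TBox is *blendable* if some distribution on blends satisfies, for all names of $\mathcal T$ and all arguments,
$$\begin{aligned}
\mathbb E\,\mathrm v_A(f(x,x'))&\le\tfrac12\big(\mathrm v_A(x)+\mathrm v_A(x')\big),\\
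\mathbb E\,\mathrm v_r(f(x,x'),f(y,y'))&\le\tfrac12\big(\mathrm v_r(x,y)+\mathrm v_r(x',y')\big),\\
\mathbb E\,\mathrm{strong}_s(g(X,X'),g(Y,Y'))&\le\tfrac12\big(\mathrm{weak}_s(X,Y)+\mathrm{weak}_s(X',Y')\big).
\end{aligned}$$

This is a finite system of linear inequalities, so blendability is decidable.

**Theorem 6.** *The following are equivalent.*

1. *$\mathcal T$ is LP-exact.*
2. *$\mathcal T$ is blendable.*
3. *Every weakly consistent TKB is consistent, and every $\Theta_n$ has a binary symmetric fractional polymorphism.*

### 4.2 Hardness of TKB Repair

There are two sources of hardness. The first needs only a bounded number of time points.

**Lemma 3.** *If some $\Theta_n$ satisfies alternative (b) of Theorem 1, then TKB Repair is gap-hard on TKBs of length $n$.*

In the remaining case, every inconsistency is witnessed by a tree. A TKB is *tree-shaped* if its occurrences of role assertions, read as undirected edges, form a tree on its individuals.

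**Lemma 4.** *Suppose that $\Theta_n$ satisfies alternative (a). For every inconsistent $\Lambda$ of length $n$, some inconsistent tree-shaped TKB maps to $\Lambda$ by a map on individuals that preserves assertions and their time points.*

This property is known as tree duality. For ordinary CSPs, solvability by linear programming does not imply it (see [11]), and our proof relies on the costs being 0 or 1. On trees we can isolate the second source of hardness: a conflict between two assertions that lie on opposite sides of a rigid edge and clash only when they are simultaneous.

**Definition 8 (Crossing).** A *crossing* consists of a consistent TKB $\Lambda^\circ$, a partition of its individuals into $X$ and $Y$, and an ABox $F$ of local assertions, such that:

- exactly one occurrence $e$ in $\Lambda^\circ$ links $X$ and $Y$, and it is a rigid edge from $X$ to $Y$;
- $F=F_X\cup F_Y$, where $F_X$ uses only individuals in $X$ and $F_Y$ only individuals in $Y$;
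- $\Lambda^\circ F$ is inconsistent;
- for some $\alpha\in F_X$ and $\beta\in F_Y$, both $F\setminus\{\alpha\}$ and $F\setminus\{\beta\}$ are ABoxes of $\Lambda^\circ$.

**Lemma 5.** *If some tree-shaped TKB is weakly consistent but inconsistent, then there is a crossing.*

**Lemma 6.** *If there is a crossing, then TKB Repair is gap-hard.*

As an example, take $\mathcal T=\{A\sqcap\exists r.B\sqsubseteq\bot\}$.

- If no name is rigid, $\mathcal T$ is LP-exact. In each conflict $A(a),r(a,b),B(b)$, the three violation probabilities sum to at least 1. These inequalities form the relaxation of a minimum cut problem, which has an integral optimum.
- If only $r$ is rigid, then $\Lambda^\circ=\{r(a,b)\}\{A(a)\}\{B(b)\}$ and $F=\{A(a),B(b)\}$ form a crossing. This case resembles the hard triangle query of [17], with time as the third variable.

## 5 Discussion and Future Work

For every fixed $\mathcal{ALC}$ TBox and alignable query, one linear program aligns TKBs up to an additive constant, unless approximation within some factor above 1 is NP-hard. The dividing line depends on the TBox alone, and it is the same as for minimum-cost repair.

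This bears on the proposal in [16] to use alignment cost as a distance to a certain answer. Without rigid names, prepending a fixed TKB aligns every consistent input. For a fixed query, the distance therefore takes only boundedly many values on consistent data. Applications that need a finer scale would have to restrict the addition of ABoxes.

Several questions remain open. We have not classified exact optimization, nor the case in which all weights are 1. With rigid names, we have not determined when entailment is tractable. Finally, we show that the prefixes of Lemma 2 exist for each TBox and query, but we give no procedure for computing them.

## A Proofs

### A.1 Proofs from Section 2

**Proof of Lemma 1.** The types of the individuals in a model form a labelling that satisfies all assertions.

Conversely, let $h$ be such a labelling. For each individual $a$, Definition 1 gives $n$ models of $\mathcal T$ that agree on rigid names, and an element that has type $h_i(a)$ in the $i$-th model. Take the disjoint union over all $a$, and interpret $a$ by this element. Add each flexible edge at its own time point and each rigid edge at all time points. By induction on subconcepts and the definition of $\to_r$, no element changes its type. Repeating the last interpretation gives a model.

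Satisfying labellings can be pulled back along foldings, and they can be combined on disjoint sets of individuals. This gives the remaining claims. ∎

### A.2 Proofs from Section 3

These proofs use the results of Section 4, which are proved independently in A.3.

**Proof of Lemma 2.** Let $a_1,\dots,a_k$ be the individuals of $\varphi$. Consider a consistent TKB entailing $\varphi$ and a satisfying labelling $h$, extended to all of $a_1,\dots,a_k$. Its *footprint* is the set of tuples $(h_i(a_1),\dots,h_i(a_k))$ over all time points $i$. There are finitely many footprints. For each one that occurs, fix a TKB $\Lambda^j$ and a labelling with that footprint.

Given $\Lambda'$ with a satisfying labelling $h'$, choose $\Lambda^j$ and $h$ with the same footprint. Pair each time point of either TKB with a time point of the other that has the same tuple. We label $\Lambda^j\Lambda'$ as follows. At a time point of $\Lambda^j$, use $h$ at that point and $h'$ at its partner. At a time point of $\Lambda'$, use $h'$ at that point and $h$ at its partner.

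The two labellings agree on $a_1,\dots,a_k$, which are the only shared individuals. Each individual keeps its set of entries. Local assertions are satisfied at their own time points, and rigid edges at all time points. ∎

**Proof of Theorem 2.** Decidability is part of Theorem 5. Given an alignment of $\Lambda$ with result $\Lambda'$, let $\Lambda^-$ be $\Lambda$ restricted to the occurrences that were never removed. Then $\Lambda^-$ folds into $\Lambda'$. In particular, $\mathrm{rep}(\Lambda)\le\mathrm{opt}(\Lambda)$.

(1) Algorithm 1 runs in polynomial time by Theorem 5. Since $\Lambda^j$ is consistent, the repairs it computes leave $\Lambda^j$ intact, so it returns an alignment. Now take an optimal alignment. For some $j$, the TKB $\Lambda^j\Lambda'$ is consistent, and hence so is $\Lambda^j\Lambda^-$. The chosen repair therefore costs at most $\mathrm{opt}(\Lambda)$. Let $c$ be the largest cost of prepending any $\Lambda^j$.

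(2) Let $c_1$ be the cost of prepending $\Lambda^1$. If $\Lambda$ shares no individual with $\Lambda^1$, then
$$\mathrm{rep}(\Lambda)\le\mathrm{opt}(\Lambda)\le\mathrm{rep}(\Lambda)+c_1 .$$
By Theorem 5, repair is gap-hard with some ratio $1+2\varepsilon$. Rename the individuals of a gap instance apart from $\Lambda^1$, and multiply its weights by an integer $M$ with $\varepsilon M>(1+\varepsilon)c_1+c$. An alignment as in the statement then costs less than $(1+2\varepsilon)M\theta$ in the first case of the gap problem. In the second case, every alignment costs at least that much. ∎

**Proof of Theorem 3.** If $\mathcal T$ is LP-exact, consistency is decidable in polynomial time by testing $\mathrm{lp}=0$.

Suppose that entailment is tractable too, and fix $\varepsilon>0$. A modification of cost at most $c/\varepsilon$ has at most $c/\varepsilon$ operations. We may assume that its insertions use only concept and role names from $\mathcal T$ and $\varphi$, and individuals from $\Lambda$, from $\varphi$, and from a pool of $\lceil 2c/\varepsilon\rceil$ fresh ones. Test all these polynomially many modifications. If some are alignments, the cheapest is optimal. Otherwise $\mathrm{opt}(\Lambda)>c/\varepsilon$, and Algorithm 1 achieves the ratio $1+\varepsilon$.

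Conversely, a PTAS implies LP-exactness by Theorem 2(2). It also decides whether $\mathrm{opt}(\Lambda)=0$. As $\Lambda$ entails $\varphi$ iff it is inconsistent or $\mathrm{opt}(\Lambda)=0$, entailment is tractable. ∎

**Proof of Theorem 4.** Without rigid names, weak consistency is consistency, and $V_n=V_1^n$. A binary symmetric fractional polymorphism of $\Theta_1$, applied coordinatewise, gives one of $\Theta_n$. So if $\mathcal T$ is not LP-exact, $\Theta_1$ has none by Theorem 6, and Lemma 3 applies with $n=1$. This gives Case 3.

For LP-exact $\mathcal T$, it suffices to show that entailment of $\varphi$ is, effectively, in P or coNP-hard. Cases 1 and 2 then follow from the proof of Theorem 3.

We use MMSNP. An MMSNP class consists of the finite structures whose elements can be coloured, with finitely many colours, so that none of finitely many coloured patterns maps into them homomorphically. These classes are effectively closed under union and intersection, and containment between them is decidable [14]. Each class is in P or NP-complete [12, 14, 19, 22], and the case can be computed [8, 15]. The ABoxes that, together with $\mathcal T$, do not entail a given union of Boolean CQs without individuals form a computable MMSNP class [7].

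*Single ABoxes.* Let $\Upsilon(\mathcal A)$ be the family of sets $\Phi$ of CQs of $\varphi$ such that some model of $(\mathcal T,\mathcal A)$ satisfies exactly the CQs in $\Phi$. Let $\mathcal K_\Phi=\{\mathcal A\mid\Phi\in\Upsilon(\mathcal A)\}$. Let $\mathcal A_\Phi$ arise from the CQs in $\Phi$ by turning their variables into fresh individuals. Then $\mathcal A\in\mathcal K_\Phi$ iff $(\mathcal T,\mathcal A\cup\mathcal A_\Phi)$ does not entail the union of the other CQs.

Mark each individual $a_j$ of $\varphi$ by a fresh concept name $M_j$, and replace it in that union by a variable marked $M_j$. By [7], membership in $\mathcal K_\Phi$ is then a colouring condition on the marked ABox $\mathcal A\cup\mathcal A_\Phi$.

Let $\mathcal K'_\Phi$ be the class of marked structures in which no element has two marks, and which yield a member of $\mathcal K_\Phi$ when all elements marked $M_j$ are identified with $a_j$. This is an MMSNP class. Indeed, take the union over all colourings of the $a_j$ and of the individuals of $\mathcal A_\Phi$, and require elements marked $M_j$ to have the colour of $a_j$. A pattern matches after the identification iff one of finitely many derived patterns matches before it. The derived patterns drop the atoms matched in the fixed part, and split each variable matched to $a_j$ into copies marked $M_j$.

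Marking and identifying are polynomial reductions between $\mathcal K_\Phi$ and $\mathcal K'_\Phi$, uniformly in $\Phi$. So every union of classes $\mathcal K_\Phi$ is, effectively, in P or NP-complete. By containment tests, we can also compute the finite set $\mathcal U$ of values of $\Upsilon$.

*Sequences.* Without rigid names, $\Lambda$ entails $\varphi$ iff every word in $\Upsilon(\mathcal A_0)\cdots\Upsilon(\mathcal A_{n-1})\Upsilon(\emptyset)^\omega$ satisfies the propositional abstraction of $\varphi$ [2]. The subset construction on a Büchi automaton for the negated abstraction shows that this defines a computable regular language $L\subseteq\mathcal U^*$.

For $w,w'\in\mathcal U^*$, the ABoxes $\mathcal A$ with $w\,\Upsilon(\mathcal A)\,w'\notin L$ form a union of classes $\mathcal K_\Phi$. The union is over those $\Phi$ that can be completed to a violating word in this context. Finitely many such unions arise, and they can be computed from the automaton.

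If one of them is NP-hard, fixing ABoxes for $w$ and $w'$ shows that entailment is coNP-hard. Otherwise, we simulate the minimal automaton of $L$ on the input. Fix a representative word $w$ for each state, and finitely many suffixes $w'$ that distinguish the states. The successor state on reading $\mathcal A$ is determined by the tests $w\,\Upsilon(\mathcal A)\,w'\in L$, each of which takes polynomial time. ∎

**Proof of Proposition 1.** Let $\varphi=D(a)$ and
$$\mathcal T=\{A\sqcap B\sqsubseteq\bot,\ \ \exists p.A\sqsubseteq C,\ \ \exists q.B\sqsubseteq C,\ \ C\sqcap\exists r.D\sqsubseteq D\}.$$
The only conflicts are the pairs $A(x),B(x)$ within one ABox. Every type violates one assertion of such a pair, so $\mathcal T$ is LP-exact. Entailment is tractable because $\mathcal T$ is a Datalog program with one constraint.

Given a CNF with $k$ variables and clauses $c_1,\dots,c_m$, form an ABox with $a=c_1$ and the following assertions:

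- $A(x)$ and $B(x)$ for each variable $x$;
- $p(c_i,x)$ if $x$ is a literal of $c_i$, and $q(c_i,x)$ if $\neg x$ is;
- $r(c_i,c_{i+1})$ for $i\le m$, and $D(c_{m+1})$.

An alignment of cost at most $k$ removes one of $A(x),B(x)$ for each $x$ and does nothing else. The result entails $D(a)$ iff the corresponding assignment satisfies every clause. So $\mathrm{opt}\le k$ iff the CNF is satisfiable. ∎

### A.3 Proofs from Section 4

**Proof of Theorem 6.**

**(2) ⇒ (3).** Take a blend in the support of the distribution. The maps $S\mapsto g(S,S)$ and $x\mapsto f(x,x)$ turn a summary of weak cost 0 into one of strong cost 0. So weak consistency implies consistency.

Let $v,v'\in V_n$ have sets of entries $S,S'$. A blend combines them into the sequence whose $i$-th entry is the type in $f((S,v_i),(S',v'_i))$. All entries lie in $g(S,S')$, so this is a commutative operation on $V_n$. For rigid edges, strong satisfaction implies satisfaction, which implies weak satisfaction. The inequalities of Definition 7 therefore give a fractional polymorphism of $\Theta_n$.

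**(3) ⇒ (1).** Let $\Lambda$ have length $n$. Let $W$ be the set of tuples $(S;\tau_0,\dots,\tau_{n-1})$ with $S$ a profile and all $\tau_i\in S$. Consider the TKB with individuals $W$ that contains every assertion weakly satisfied by the identity summary. By (3), it has a satisfying labelling $\eta:W\to V_n$.

Take a rational optimal solution of the program for $\Lambda$, with common denominator $m$. For each individual $a$, form a list of $m$ members of $W$. Its profiles must have the distribution of $a$, and for each $i$ its pairs $(S,\tau_i)$ must have the distribution of $(a,i)$. This is possible because the marginals agree, so the coordinates can be filled in independently. Each coupling is then realized by a bijection between the positions of two lists.

By Theorem 1(1), $\Theta_n$ has an $m$-ary symmetric fractional polymorphism. Apply $\eta$ to all lists, and then apply one operation drawn from this distribution. The result is a labelling. By symmetry, we may reorder the lists separately for each assertion. So each assertion is violated with probability at most its violation probability in the program. Hence $\mathrm{rep}(\Lambda)\le\mathrm{lp}(\Lambda)$.

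**(1) ⇒ (2).** We first prove the following.

*Claim. Let $I$ be a system in which every object variable has a state variable attached. Then $I$ has a summary of strong cost at most $\mathrm{lp}(I)$.*

We may merge repeated constraints and assume that all weights are positive. Let $I$ have $d$ state variables, and let $N$ be $d$ times the number of profiles. Create $N$ individuals, called *copies*, for each object variable. A *placement* is an injective map $\pi$ sending each state variable to a copy of its object variable. Let $\Pi$ be the set of placements.

The TKB $\Lambda$ has one time point for each $\pi\in\Pi$. Its ABox contains the $\pi$-images of the constraints on state variables, with weights divided by $|\Pi|$. For each rigid constraint $s(u,u')$, the first ABox also contains all $N^2$ edges from copies of $u$ to copies of $u'$, with the weight divided by $N^2$. (Rational weights can be scaled to integers.)

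Copying a solution shows that $\mathrm{lp}(\Lambda)\le\mathrm{lp}(I)$. By (1), some labelling $h$ of $\Lambda$ has cost at most $\mathrm{lp}(I)$. Let $S(a)$ be the set of entries of $h(a)$. We define a solution $\xi$ of the program for $I$ as follows.

- An object variable gets $S(a)$ for a uniformly random copy $a$.
- A state variable $y$ gets $(S(\pi y),h_\pi(\pi y))$ for a uniformly random $\pi$.
- Flexible constraints are coupled through a common $\pi$, and rigid constraints through independent copies.

Since $\pi y$ is uniform among the copies, $\xi$ is feasible. Its value is at most the cost of $h$, which is at most $\mathrm{lp}(I)$. Thus $\xi$ is optimal, and both inequalities are equalities. In particular:

(∗) $h$ satisfies every rigid edge $s(a,b)$ of $\Lambda$ for which $S(a),S(b)$ weakly satisfy $s$.

By the pigeonhole principle, each object variable $u$ has a set $J_u$ of $d$ copies with a common profile $S_u$. Choose a placement $\pi$ into these sets. Give $u$ the profile $S_u$, and give each $y$ attached to $u$ the value $(S_u,h_\pi(\pi y))$.

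This summary is an integral solution $\xi'$ whose nonzero coordinates are all nonzero in $\xi$. The program has only equations and nonnegativity constraints, so $\xi+\delta(\xi-\xi')$ is feasible for small $\delta>0$. As $\xi$ is optimal, the weak cost of $\xi'$ is at most $\mathrm{lp}(I)$.

Finally, shrink each $S_u$ to the set of types $h_\pi(\pi y)$ with $y$ attached to $u$. This set is again a profile. If $s(u,u')$ was weakly satisfied, then by (∗) all edges from $J_u$ to $J_{u'}$ are satisfied at time $\pi$. So $s(u,u')$ is now strongly satisfied, which proves the claim.

Now suppose that $\mathcal T$ is not blendable. By Farkas' lemma, the inequalities of Definition 7 have nonnegative rational multipliers such that, for every single blend, the combined left side exceeds the combined right side.

Form a system $I$ whose object variables are the unordered pairs of profiles. Its state variables are the unordered pairs of pointed profiles, each attached to the pair of their profiles. Pairs may repeat an element. Each inequality gives the constraint on its left side, weighted by its multiplier. Summaries of $I$ are exactly blends, and their strong cost is the combined left side.

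On the other hand, give each variable the uniform distribution on its two members. Give each constraint the uniform distribution on the two tuples on the right side of its inequality. This is a feasible solution whose value is the combined right side, which contradicts the claim. ∎

For both hardness reductions we use the following consequence of [1, 20]. Let $x(G)$ be the least number of uncut edges in a bipartition of a graph $G$, or the least size of a vertex cover. For some $\delta>0$, it is NP-hard to distinguish $x(G)\le k$ from $x(G)\ge k+\delta m$, where $m$ is the number of edges and $k\le m$. So it suffices to construct inputs with
$$\mathrm{rep}(\Lambda)=c_1m+c_2\,x(G)\qquad\text{for constants }c_1\ge0,\ c_2>0. \tag{1}$$

**Proof of Lemma 3.** We check that the reduction of [21] preserves a gap. Let $\Theta'$ be the core of $\Theta_n$, with domain $D$, and let $p,q,d,d'$ be as in alternative (b). Given $G$, sum $q(x,y)+K(p(x)+p(y))$ over its edges $xy$. For a large constant $K$, replacing a value outside $\{d,d'\}$ by $d$ lowers this sum. So the optimum has the form (1), where $x(G)$ counts uncut edges. Expanding $p$ and $q$ gives an instance of $\Theta'_c$ of total weight $O(m)$.

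It remains to remove the constants. Let $\mathcal G$ be the set of maps in the supports of unary fractional polymorphisms of $\Theta'$. They are permutations, and they preserve every cost function. To see this, consider an orbit of tuples under the group generated by one support. The defining inequality shows that the support maps the cheapest tuples of the orbit to cheapest tuples. Hence all tuples of the orbit have the same cost.

For each map $g\notin\mathcal G$, Theorem 1(3) gives an instance with an optimal solution that $g$ does not keep optimal. Identify the variables that have equal values in that solution, and name them by these values. This gives an instance with variable set $D$ in which the identity is optimal and $g$ is not. Let $J$ be the sum of these instances. The identity is optimal for $J$, and all optimal solutions of $J$ lie in $\mathcal G$.

Replace each constant by the corresponding variable of $J$, and add $J$ with weight $K'm$ for a large constant $K'$. An optimal solution restricts to some $g\in\mathcal G$ on $J$. Applying $g^{-1}$ restores the constants without changing the cost. So the optimum grows by exactly $K'm$ times the optimum of $J$. After scaling by a constant, the instance is a weighted TKB of length $n$ that satisfies (1). ∎

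**Proof of Lemma 4.** The argument uses the ideas of absorption [4, 5] and of centres [22], but it is self-contained.

We work in the core of $\Theta_n$, which has the same instances of cost 0, and we identify each cost function with its set $R$ of zeros. Let $\Omega$ be the support of an idempotent binary symmetric fractional polymorphism. A nonempty set of elements or tuples is *closed* if it is closed under $\Omega$. Every nonempty $R$ is closed. Since all costs are 0 or 1,
$$\Pr\nolimits_f\,[f(u,v)\in R]\ge\tfrac12\quad\text{for all }u\in R\text{ and all }v. \tag{2}$$

Let $\mathbb F$ be the least set of binary operations that contains $\Omega$, and contains $f(t(x,y),t'(x,y))$ whenever $f\in\Omega$ and $t,t'\in\mathbb F$. Its members are commutative and idempotent, and they preserve closed sets. For any tuples $u,v$, the set $\mathbb F(u,v)=\{t(u,v)\mid t\in\mathbb F\}$ is closed.

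For $t\in\mathbb F$, a *$t$-ideal* of a closed set $L$ is a closed $B\subseteq L$ with $t(B,L)\subseteq B$. Any two $t$-ideals meet, by commutativity, so $L$ has a least one. We call $L$ *ideal-free* if it has no proper $t$-ideal for any $t$. A relation $R\subseteq L\times L'$ is *subdirect* if it projects onto both sides. If $R$ is closed and subdirect, then the image $R(B)$ of a $t$-ideal of $L$ is a $t$-ideal of $L'$.

*Claim. Let $L,L'$ be closed and ideal-free. Let $R\subseteq L\times L'$ be closed and subdirect, and let it satisfy (2) for all $v\in L\times L'$. Then $R=L\times L'$.*

We use induction on $|L|+|L'|$. Suppose that $R\neq L\times L'$, so that both sides have at least two elements. View $R$ as a bipartite graph.

*Case 1: $R$ is disconnected.* As $R$ is closed and subdirect, each $f\in\Omega$ induces a commutative idempotent operation on the components. For components $o,p,q$, apply (2) to an edge $u$ in $o$ and a pair $v$ with its ends in $p$ and $q$. This shows that $f(o,p)=f(o,q)$ with probability at least $\frac12$.

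Taking $o=p$ and then $o=q$, we get $f(p,q)\in\{p,q\}$ for all $f\in\Omega$. For three distinct components, it follows that $f(o,p)=f(o,q)=o$ with probability at least $\frac12$. The three events obtained by varying $o$ are pairwise disjoint, which is impossible. So there are exactly two components $p,q$. For any $f\in\Omega$, the part of $L$ in the component $f(p,q)$ is then a proper $f$-ideal, a contradiction.

*Case 2: $R$ is connected.* Start from a singleton and take neighbourhoods repeatedly. This produces closed sets, and eventually a whole side. So on one side, say $L$, some proper closed subset $Z$ is *dominating*, meaning that $R(Z)=L'$. Let $C=\{c\in L\mid R(c)=L'\}$. We establish four facts.

(i) *Every closed dominating set meets $C$.* Let $Z$ be a minimal closed dominating set. Then $Z\ne L$. An ideal of $Z$ has an ideal of $L'$ as its image, so it is dominating. Thus $Z$ is ideal-free. By induction, $R$ contains $Z\times L'$, that is, $Z\subseteq C$. In particular, $C$ is nonempty. It is closed by idempotence, and it differs from $L$.

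(ii) *For $c\in C$ and $x\in L$, the set $\mathbb F(c,x)$ meets $C$.* For each $y\in L'$, applying (2) to $(c,y)$ and $(x,y)$ gives an $f$ with $(f(c,x),y)\in R$. So $\mathbb F(c,x)$ is dominating, and (i) applies.

(iii) *If $c\in C$ and $x\in L\setminus C$, then $x\notin\mathbb F(c,x)$.* Suppose that $t(x,c)=x$. For $y\in R(x)$ and $y'\in L'$, the pairs $(x,y)$ and $(c,y')$ lie in $R$, so $t(y,y')\in R(x)$. Then $R(x)$ is a proper $t$-ideal of $L'$, a contradiction.

(iv) *If every coordinate projection of a closed set $M\subseteq L^k$ meets $C$, then $M$ meets $C^k$.* Otherwise, take a minimal set $E$ of coordinates that cannot lie in $C$ simultaneously, and distinct $i,j\in E$. The tuples of $M$ whose coordinates in $E\setminus\{i,j\}$ lie in $C$ form a closed set. It contains tuples $u,v$ with $u_i\in C$ and $v_j\in C$. Take a minimal closed subset $M'$ that contains such $u,v$. By (ii), $\mathbb F(u,v)\subseteq M'$ also contains such tuples, so it equals $M'$. Hence $u_j\in\mathbb F(u_j,v_j)$. But $u_j\notin C$ by the choice of $E$, which contradicts (iii).

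Now let $u,v$ be tuples such that the pairs $(u_i,v_i)$ enumerate $C\times L$. By (ii) and (iv), applied to $\mathbb F(u,v)$, some $t$ satisfies $t(C,L)\subseteq C$. So $C$ is a proper ideal. This contradiction proves the claim.

To prove the lemma, suppose that every tree-shaped TKB mapping to $\Lambda$ is consistent. For an individual $a$, consider all rooted trees that map to $\Lambda$ with the root sent to $a$. Let $L_a$ be the intersection of their sets of possible root values. Since trees can be glued at the root, one tree attains $L_a$, so $L_a$ is closed.

These lists are *arc consistent*: they respect the unary constraints, and each binary constraint on $(a,b)$ restricts to a subdirect relation on $L_a\times L_b$. The latter follows by attaching the tree for one end to the other end.

Take a minimal arc-consistent family of closed lists. For each $t$, their least $t$-ideals are again arc consistent, because the image of a $t$-ideal contains the least $t$-ideal on the other side. So all lists are ideal-free. By the claim, every binary constraint contains the product of its lists. Any choice of values from the lists therefore satisfies $\Lambda$. ∎

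**Proof of Lemma 5.** A rigid edge divides the tree into two sides. A *shift* moves all local assertions on one side, at one time point, to a new time point. Shifts preserve weak consistency, since the summary can be copied to the new time point.

Treat the rigid edges in turn, shifting one side at every current time point. Call the components of the tree without its rigid edges *blocks*. In the final TKB, the local assertions at each time point lie within a single block.

This TKB is consistent. Take a summary of weak cost 0 and fix a time point. Keep the types of the summary on the relevant block, or on any block if there are no local assertions. Then extend outwards along the tree, always choosing a type from the profile of the next individual. Across a rigid edge, weak satisfaction provides a compatible type. The flexible edges outside the block belong to other time points and impose no condition. Doing this at every time point gives a satisfying labelling.

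So some shift, at a rigid edge $e$, turns an inconsistent TKB into a consistent TKB $\Lambda'$. Name the sides so that $e$ goes from $X$ to $Y$. Let $F'=F'_X\cup F'_Y$ be the set of local assertions at the affected time point before the shift. Then $\Lambda'F'$ is inconsistent, while $F'_X$ and $F'_Y$ are each contained in an ABox of $\Lambda'$.

Append distinct subsets of $F'$ to $\Lambda'$ as new ABoxes, for as long as this is possible without losing consistency. Call the result $\Lambda^\circ$. By folding, all subsets of $F'_X$ and of $F'_Y$ have been appended, and $F'$ has not. Let $F$ be a minimal subset that has not been appended. Then $\Lambda^\circ F$ is inconsistent, and $F$ contains some $\alpha\in F'_X$ and some $\beta\in F'_Y$. By minimality, $F\setminus\{\alpha\}$ and $F\setminus\{\beta\}$ are ABoxes of $\Lambda^\circ$. ∎

**Proof of Lemma 6.** Let $G$ be a simple graph with $m$ edges. Obtain a directed graph $H$ by replacing each edge with a directed path of three arcs. Then $H$ has $3m$ arcs, and its vertex cover number is $\mathrm{vc}(H)=m+\mathrm{vc}(G)$.

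We build $\Lambda$ as follows. All weights that are not specified are *heavy*, that is, larger than the total weight of the specified ones.

- For each vertex $v$ of $H$, take copies $X_v,Y_v$ of $X,Y$, with their assertions from $\Lambda^\circ$ at the original time points. Add a copy $e_v$ of $e$ from $X_v$ to $Y_v$, of weight 1.
- For each arc $uv$, add a copy of $e$ from $X_u$ to $Y_v$.
- For each arc $uv$, add a new ABox with copies of $F_X$ on $X_u$ and $X_v$, and copies of $F_Y$ on $Y_u$ and $Y_v$. In this ABox, the copy $\alpha_u$ of $\alpha$ on $X_u$ and the copy $\beta_v$ of $\beta$ on $Y_v$ have weight 1.

We show that $\mathrm{rep}(\Lambda)=3m+\mathrm{vc}(H)=4m+\mathrm{vc}(G)$, which has the form (1).

*Lower bound.* Consider a repair that removes nothing heavy, and let $D$ be the set of vertices $v$ for which $e_v$ is removed. The ABox of an arc $uv$ gives three copies of the inconsistent TKB $\Lambda^\circ F$.

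- The copy on $X_u\cup Y_v$ forces the removal of $\alpha_u$ or $\beta_v$.
- The copy on $X_u\cup Y_u$ forces the removal of $\alpha_u$ or $e_u$.
- The copy on $X_v\cup Y_v$ forces the removal of $\beta_v$ or $e_v$.

Each new ABox thus costs at least 1, and at least 2 if $D$ does not cover its arc. The total is at least $3m+|D|$ plus the number of uncovered arcs, and hence at least $3m+\mathrm{vc}(H)$.

*Upper bound.* Let $D$ be a minimum vertex cover of $H$, and remove $e_v$ for all $v\in D$. In the ABox of an arc $uv$, remove $\alpha_u$ if $v\in D$, and remove $\beta_v$ otherwise. This costs $3m+|D|$.

Let $K$ be the graph whose nodes are the sets $X_v,Y_v$ and whose edges are the copies of $e$. Let $K'$ be its subgraph of retained edges. Every cycle of $K$ runs through the paths of at least three edges of $G$. Each of these paths contains a removed edge, because $D$ covers its middle arc. So every cycle of $K$ has at least three removed edges.

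The ABox of $uv$ lies on the path $Y_u,X_u,Y_v,X_v$ of $K$, which has at most two removed edges. A removed edge of this path therefore separates the nodes on its two sides in $K'$. Otherwise $K$ would have a cycle with at most two removed edges. There are two cases.

- If $v\in D$, then $X_v$ is separated from the other three nodes. In this ABox, $X_v$ carries no copy of $\beta$, and the other nodes carry no remaining copy of $\alpha$.
- If $v\notin D$, then $u\in D$, and $Y_u$ is separated from the other three nodes. In this ABox, $Y_u$ carries no copy of $\alpha$, and the other nodes carry no remaining copy of $\beta$.

Hence the repaired TKB, restricted to any component of $K'$, folds into $\Lambda^\circ$. Copies go to their originals, old time points stay fixed, and each new time point goes to that of $F\setminus\{\alpha\}$ or $F\setminus\{\beta\}$. No remaining assertion links different components, so the repaired TKB is consistent by Lemma 1. ∎

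**Proof of Theorem 5.** LP-exactness is decidable, since it is equivalent to blendability by Theorem 6.

If $\mathcal T$ is LP-exact, linear programming computes $\mathrm{rep}$ in polynomial time. An occurrence of weight $w$ is removed by some optimal repair iff removing it lowers $\mathrm{rep}$ by $w$. Repeating this test yields an optimal repair.

Suppose that $\mathcal T$ is not LP-exact. If some $\Theta_n$ satisfies alternative (b) of Theorem 1, Lemma 3 applies. Otherwise every $\Theta_n$ satisfies (a). By Theorem 6, some TKB is then weakly consistent but inconsistent. By Lemma 4, an inconsistent tree-shaped TKB maps to it. Pulling back the summary shows that this tree is weakly consistent too. Lemma 5 gives a crossing, and Lemma 6 gives gap-hardness. ∎
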